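# An exact criterion for inertial terms in the split equality generalized mixed equilibrium and fixed point problem in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mewomo and Ogbuisi proved strong convergence of a Halpern-type method for split equality systems of generalized mixed equilibrium and fixed point problems. We determine which stable multi-step inertial rules with constant coefficients can be added to their method without damping the inertial terms. Let the underlying space $E$ be uniformly convex and uniformly smooth, with the Bregman distance of $\frac1p\|\cdot\|^p$. We prove strong convergence for all consistent problems whenever convolution with the impulse response of the rule is a contraction on $\ell^p(\mathbb Z;E)$. If both factors of $E$ are infinite-dimensional, this condition is also necessary. For one-step inertia it gives a relaxation threshold depending on the space. We compute this threshold for Hilbert spaces with $p=2$, and show that it is strictly smaller for $L^p$, $p\ne2$. In $L^p$ we also obtain convergence without relaxation for sufficiently small constant inertia.

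*AMS Mathematics Subject Classification (2020):* 47J25; 47J26; 46B20; 65K10.

*Key words and phrases:* split equality problem; generalized mixed equilibrium problem; Bregman distance; inertial method; strong convergence; convolution operator.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. Let $\Phi:C\to E^*$ be continuous and monotone, and let $\varphi:C\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $g:C\times C\to\mathbb R$ satisfy the conditions of Blum and Oettli [3]:

- (A1) $g(x,x)=0$;
- (A2) $g(x,y)+g(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}g(tz+(1-t)x,y)\le g(x,y)$;
- (A4) $g(x,\cdot)$ is convex and lower semicontinuous.

We call $G=(g,\Phi,\varphi)$ an *equilibrium triple* on $C$. The *generalized mixed equilibrium problem* asks for $x\in\operatorname{dom}\varphi$ with
$$g(x,y)+\langle\Phi x,y-x\rangle+\varphi(y)-\varphi(x)\ge0\qquad\forall y\in C.$$
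Its solution set is written $GMEP(G)$. Convex minimization and monotone variational inequalities are special cases.

Now let $C\subset E_1$ and $Q\subset E_2$ be nonempty, closed and convex. Let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators, and let $T:C\to C$ and $S:Q\to Q$ have fixed point sets $F(T)$ and $F(S)$. Given equilibrium triples $G_1^1,\dots,G_1^N$ on $C$ and $G_2^1,\dots,G_2^M$ on $Q$, the *split equality problem* is to find a point of
$$\Omega=\Big\{(x,y):\ x\in F(T)\cap\bigcap_{i=1}^NGMEP(G_1^i),\ \ y\in F(S)\cap\bigcap_{j=1}^MGMEP(G_2^j),\ \ Ax=By\Big\}.$$
Our starting point is the following result, in the notation of Section 2.

**Theorem 1.1** (Mewomo and Ogbuisi [15]). *Let $E_1,E_2,E_3$ be $p$-uniformly convex and uniformly smooth, let $T,S$ be left Bregman strongly nonexpansive, and let $\Omega\neq\emptyset$. Fix $(u,v)\in E_1\times E_2$ and iterate*
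$$\begin{cases}u_n=Res_{G_1^N}\circ\dots\circ Res_{G_1^1}J^{-1}[Jx_n-t_nA^*J(Ax_n-By_n)],\\ v_n=Res_{G_2^M}\circ\dots\circ Res_{G_2^1}J^{-1}[Jy_n+t_nB^*J(Ax_n-By_n)],\\ J(x_{n+1},y_{n+1})=\alpha_nJ(u,v)+\beta_nJ(u_n,v_n)+\gamma_nJ(Tu_n,Sv_n).\end{cases}\tag{1.1}$$
*Suppose that $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$, that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<a\le\beta_n,\gamma_n\le d<1$, and that*
$$0<t\le t_n\le k<\Big(\frac q{C_q\|A\|^q+D_q\|B\|^q}\Big)^{1/(q-1)},\tag{1.2}$$
*where $C_q,D_q$ are the $q$-smoothness constants of $E_1^*,E_2^*$. Then $(x_n,y_n)$ converges strongly to a point of $\Omega$.*

Later work on such problems has introduced self-adaptive step sizes, more general Bregman distances and inertial terms; see [9, 11, 20] and, most recently, [19]. In the Halpern-type results for Banach spaces known to us, the inertial coefficient is reduced during the run to enforce a condition such as
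$$\theta_n\|Jx_n-Jx_{n-1}\|=o(\alpha_n).\tag{1.3}$$
The inertial term is then a negligible perturbation. Shrinking projection methods avoid (1.3), but they project onto sets defined by more and more constraints [21].

Undamped inertia is much better understood in Hilbert spaces, following Alvarez and Attouch [2]. Maulén, Fierro and Peypouquet [14] obtain weak convergence of the Krasnoselskii–Mann iteration with inertia $\theta$ and relaxation $\lambda$ when $\lambda(1-\theta+2\theta^2)<(1-\theta)^2$. Cortild and Peypouquet [6] allow two inertial parameters and examine tightness numerically. Multi-step rules are treated in [5, 7] under summability assumptions. The arguments of [2, 6, 14] use identities for the square of a Hilbert norm.

In this paper we add to (1.1) an arbitrary stable inertial rule with constant coefficients and finite memory. For uniformly convex and uniformly smooth $E_1,E_2$ and $\Omega\ne\emptyset$, we prove the following.

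1. The iterates converge strongly to the Bregman projection of $(u,v)$ onto $\Omega$ if the impulse response of the rule is a contractive convolution kernel on $\ell^p(\mathbb Z;E_1\times E_2)$. If $E_1,E_2$ are infinite-dimensional, every other stable rule fails for some problem and some admissible parameters (Theorem 3.1). Theorem 1.1 and its perturbation by (1.3) correspond to the trivial rule.
2. For one-step inertia $\theta\in[0,1)$ and $\lambda\in(0,1]$, the criterion reads $\lambda\le\lambda_E(\theta)$, where $\lambda_E(\theta)>0$ (Corollary 3.3). For Hilbert spaces and $p=2$ this is the region of [14] together with its boundary. For $L^p$ with $p\ne2$ and $\theta>0$ the region is strictly smaller, although the two agree to first order as $\theta\to0$ (Section 4).
3. In $L^p$, no relaxation is needed if the constant inertia is below a bound depending on $p$, the number of equilibrium problems and the parameter margins (Corollary 3.4).

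The main tool is a storage function, Willems' "required supply" [16]. Related control-theoretic methods for algorithms in Euclidean spaces appear in [12]. Here the storage function is built from the Bregman distance and is not quadratic. The rewriting of a multi-step recursion by convex combinations in Corollary 3.3 follows an idea of Hundsdorfer, Ruuth and Spiteri [10]. We make no claim of acceleration, and we do not treat the multivalued mappings or the more general Bregman distances of [19].

## 2. Preliminaries

Let $1<p<\infty$ and $1/p+1/q=1$. For any Banach space put
$$J_p(x)=\{\xi:\langle\xi,x\rangle=\|x\|^p,\ \|\xi\|=\|x\|^{p-1}\}.$$
In this section $E$ is uniformly convex and uniformly smooth. Put $f=\frac1p\|\cdot\|^p$ on $E$ and $f^*=\frac1q\|\cdot\|^q$ on $E^*$. Then $J=J_p=\nabla f$ is a bijection with inverse $\nabla f^*$, and both maps are uniformly continuous on bounded sets. For $\xi,\xi'\in E^*$ define
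$$D(\xi,\xi')=f^*(\xi)-f^*(\xi')-\langle\xi-\xi',J^{-1}\xi'\rangle,\qquad \Gamma(\xi,\xi')=f^*(\xi)+f^*(\xi')-2f^*\big(\tfrac{\xi+\xi'}2\big).$$
The Bregman distance of [15] is $\Delta_p(x,y)=D(Jx,Jy)$. Convexity gives
$$0\le\Gamma(\xi,\xi')\le D(\xi,\xi')\le\|\xi-\xi'\|\,\|J^{-1}\xi-J^{-1}\xi'\|.\tag{2.1}$$
For $z\in E$, the function $V=D(\cdot,Jz)$ differs from $f^*$ by an affine function. Hence, for $0\le t\le1$,
$$V(\xi)-V(\xi')=D(\xi,\xi')+\langle\xi-\xi',J^{-1}\xi'-z\rangle,\tag{2.2}$$
$$V((1-t)\xi+t\xi')\le(1-t)V(\xi)+tV(\xi')-\min\{t,1-t\}\,\Gamma(\xi,\xi').\tag{2.3}$$
The *Bregman projection* $z=\Pi_Cx$ is the minimizer of $\Delta_p(x,\cdot)$ on $C$. It satisfies $\langle Jx-Jz,y-z\rangle\le0$ for all $y\in C$; see [1].

**Definition 2.1.** For $T:C\to C$, let $\widehat F(T)$ be the set of weak limits of sequences $x_n\in C$ with $x_n-Tx_n\to0$. The mapping $T$ is *Bregman relatively nonexpansive* if $\widehat F(T)=F(T)\neq\emptyset$ and $\Delta_p(Tx,z)\le\Delta_p(x,z)$ for all $x\in C$ and $z\in F(T)$.

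For such $T$, the set $F(T)=\{z\in C:\Delta_p(Tx,z)\le\Delta_p(x,z)\ \forall x\in C\}$ is closed and convex.

A *left Bregman strongly nonexpansive* mapping satisfies the same inequality for all $z\in\widehat F(T)\ne\emptyset$. In addition, $\Delta_p(x_n,Tx_n)\to0$ whenever $\{x_n\}$ is bounded and $\Delta_p(x_n,z)-\Delta_p(Tx_n,z)\to0$. Taking $x=z$ shows that such a mapping is Bregman relatively nonexpansive.

**Lemma 2.2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that $\|\xi-\xi'\|\le\varepsilon\|\xi\|+C_\varepsilon\Gamma(\xi,\xi')^{1/q}$ for all $\xi,\xi'\in E^*$.*

*Proof.* We may assume $\|\xi-\xi'\|>\varepsilon\|\xi\|$ and, by homogeneity, $\|\xi-\xi'\|=1$. Both points then lie in the ball of radius $1+1/\varepsilon$. On this ball $f^*$ is uniformly convex [17], so $\Gamma(\xi,\xi')$ has a positive lower bound depending only on $\varepsilon$. □

The next lemma is standard (cf. [3]). We include a proof because $\varphi$ may take the value $+\infty$.

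**Lemma 2.3.** *Let $G=(g,\Phi,\varphi)$ be an equilibrium triple on $C$, and put $F(x,y)=g(x,y)+\langle\Phi x,y-x\rangle$. For each $x'\in E$ there is a unique $x=Res_Gx'\in\operatorname{dom}\varphi$ with*
$$F(x,y)+\varphi(y)-\varphi(x)+\langle Jx-Jx',y-x\rangle\ge0\qquad\forall y\in C.\tag{2.4}$$
*Moreover:*

(a) *$GMEP(G)$ is closed and convex, and $\langle Jx'-Jx,x-z\rangle\ge0$ for all $z\in GMEP(G)$;*

(b) *if $x_n=Res_Gx_n'\rightharpoonup\bar x$ and $Jx_n-Jx_n'\to0$, then $\bar x\in GMEP(G)$.*

*Proof.* The bifunction $F$ satisfies (A1)–(A4). Let $\psi=\varphi+\psi_0$ with $\psi_0$ convex and differentiable, and suppose that $x\in C$ satisfies
$$F(y,x)+\psi(x)\le\psi(y)\qquad\forall y\in\operatorname{dom}\varphi.\tag{2.5}$$
For $y\in\operatorname{dom}\varphi$ and $y_t=x+t(y-x)$ we have $0\le tF(y_t,y)+(1-t)(\psi(y_t)-\psi(x))$. Divide by $t$ and let $t\downarrow0$ to get
$$F(x,y)+\varphi(y)-\varphi(x)+\langle\nabla\psi_0(x),y-x\rangle\ge0.$$
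Together with (A2), this shows that $GMEP(G)$ is the solution set of (2.5) for $\psi=\varphi$. So it is closed and convex. For (b), note that (2.4) gives
$$F(y,x_n)+\varphi(x_n)\le\varphi(y)+\langle Jx_n-Jx_n',y-x_n\rangle,$$
and use weak lower semicontinuity.

For existence take $\psi_0=f-\langle Jx',\cdot\rangle$. For $y\in\operatorname{dom}\varphi$, the set $K_y=\{x\in C:F(y,x)+\psi(x)\le\psi(y)\}$ is closed, convex and bounded. Suppose that a convex combination $x$ of $y_1,\dots,y_m$ lies in no $K_{y_i}$. Then $F(x,y_i)+\psi(y_i)-\psi(x)<0$ for every $i$, and averaging contradicts (A1). By Fan's lemma [8], the sets $K_y$ have a common point. It satisfies (2.5), hence (2.4). Uniqueness and the inequality in (a) follow by adding two defining inequalities and using (A2). □

**Lemma 2.4** ([18]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\tau_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup\tau_n\le0$. Then $a_n\to0$.*

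**Lemma 2.5.** *Let $E$ be an $L^p$-space and put $\bar q=\min\{q,2\}$. There is $K=K(p)$ such that:*

(a) *$D(\xi,\xi')\le K\Gamma(\xi,\xi')$ and $D(\xi,\xi'')\le K(D(\xi,\xi')+D(\xi',\xi''))$;*

(b) *$D(\xi,\xi')\le K(\|\xi\|+\|\xi'\|)^{q-\bar q}\|\xi-\xi'\|^{\bar q}$;*

(c) *$D(\xi+t(\xi'-\xi),\xi)\le K|t|^{\bar q}D(\xi',\xi)$ for $|t|\le1$. The same holds for $|t|\le t_0$, with a constant that also depends on $t_0$.*

*Proof.* For real $\xi,\xi'$, consider the four quantities
$$D(\xi,\xi'),\quad\Gamma(\xi,\xi'),\quad(|\xi|+|\xi'|)^{q-2}|\xi-\xi'|^2,\quad\big||\xi|^{q/2}\operatorname{sgn}\xi-|\xi'|^{q/2}\operatorname{sgn}\xi'\big|^2.$$
They are $q$-homogeneous, continuous and positive off the diagonal. Near $\pm(1,1)$ they are comparable to $|\xi-\xi'|^2$. By compactness they are comparable to each other.

After integration, this gives (a). The third expression gives (b), with Hölder's inequality if $q>2$. It also gives (c), since $\xi''=\xi+t(\xi'-\xi)$ satisfies pointwise
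$$\frac{|t|}{1+2t_0}(|\xi|+|\xi'|)\le|\xi|+|\xi''|\le(2+t_0)(|\xi|+|\xi'|).\qquad\square$$

**Definition 2.6.** An *inertial rule* consists of $r\ge1$, real numbers $\theta_1,\dots,\theta_r,\delta_1,\dots,\delta_r$, and $\lambda>0$. Put
$$\pi(s)=1+(1-s)\sum_{j=1}^r\theta_js^{j-1},\qquad\chi_0(s)=1-\sum_{j=1}^r\delta_js^j,\qquad\chi_1(s)=(1-s)\chi_0(s)+\lambda s\pi(s).$$
The rule is *stable* if $\chi_0$ and $\chi_1$ have no zeros in the closed unit disc. The *impulse response* $(h_k)$ of a stable rule is defined by
$$h(s)=\sum_{k\ge1}h_ks^k=\frac{\lambda s\pi(s)}{\chi_1(s)}.$$
It decays geometrically, and $\sum h_k=1$. A stable rule is *dissipative on $E$* if $\omega\mapsto h*\omega$ has norm at most $1$ on $\ell^p(\mathbb Z;E)$.

For a two-sided sequence $\eta$ in $E^*$ we write
$$(\mathcal W\eta)_n=\eta_n+\sum_{j=1}^r\theta_j(\eta_{n+1-j}-\eta_{n-j}),$$
$$(\mathcal Y\eta)_n=(\mathcal W\eta)_n+\frac1\lambda\Big[\eta_{n+1}-\eta_n-\sum_{j=1}^r\delta_j(\eta_{n+1-j}-\eta_{n-j})\Big].$$
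These convolution operators have symbols $\pi(s)$ and $\chi_1(s)/(\lambda s)$. Both fix constant sequences.

**Lemma 2.7.** *For a stable rule, the following are equivalent:*

(a) *the rule is dissipative on $E$;*

(b) *$\sum f^*((\mathcal W\eta)_n)\le\sum f^*((\mathcal Y\eta)_n)$ for every finitely supported $\eta$;*

(c) *the inequality in (b), summed over one period, holds for every periodic $\eta$;*

(d) *$\sum\|(h*\omega)_n\|^q\le\sum\|\omega_n\|^q$ over one period, for every periodic sequence $\omega$ in $E^*$.*

*If they hold, $V=D(\cdot,\zeta)$ with $\zeta\in E^*$, and $\eta_n=\zeta$ for all but finitely many $n$, then*
$$\sum_nV((\mathcal W\eta)_n)\le\sum_nV((\mathcal Y\eta)_n).\tag{2.6}$$

*Proof.* By duality and reflection, (a) says that convolution with $h$ is a contraction on $\ell^q(\mathbb Z;E^*)$. By stability, $\mathcal Y$ is invertible on this space and on the sequences of any given period, and $\mathcal W\eta=h*\mathcal Y\eta$. This gives (c)⇔(d) and, by density, (a)⇔(b).

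For (b)⇒(c), truncate $\eta$ to $m$ periods, divide by $m$ and let $m\to\infty$. For (c)⇒(b), repeat $\eta$ with a long period.

Finally, $\mathcal W\eta$ and $\mathcal Y\eta$ have the same sum over a period. So (c) remains true with $V$ in place of $f^*$, and repeating $\eta$ with a long period gives (2.6). □

## 3. Main Results

From now on $E_1,E_2$ are nonzero, uniformly convex and uniformly smooth, and $E_3$ is any Banach space. We give $E=E_1\times E_2$ the norm $(\|x\|^p+\|y\|^p)^{1/p}$. Then $E$ is uniformly convex and uniformly smooth, and $J$ acts componentwise. A rule is dissipative on $E$ if and only if it is dissipative on both factors. Put $L(x,y)=Ax-By$.

Fix an inertial rule, an anchor $(u,v)\in E$ and initial values $\xi_{-r},\dots,\xi_0\in E^*$. Write $d_n=\xi_n-\xi_{n-1}$ and $(x_n,y_n)=J^{-1}\xi_n$. We study the iteration
$$\begin{cases}
w_n=\xi_n+\sum_{j=1}^r\theta_jd_{n+1-j},\\
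(\tilde x_n,\tilde y_n)=J^{-1}(w_n+e_n),\qquad j_n\in J_p(A\tilde x_n-B\tilde y_n),\\
u_n=Res_{G_1^N}\circ\dots\circ Res_{G_1^1}J^{-1}[J\tilde x_n-t_nA^*j_n],\\
v_n=Res_{G_2^M}\circ\dots\circ Res_{G_2^1}J^{-1}[J\tilde y_n+t_nB^*j_n],\\
\omega_n=\alpha_nJ(u,v)+\beta_nJ(u_n,v_n)+\gamma_nJ(Tu_n,Sv_n),\\
\xi_{n+1}=\xi_n+\sum_{j=1}^r\delta_jd_{n+1-j}+\lambda(\omega_n-w_n),
\end{cases}\tag{3.1}$$
under the following conditions:

- (i) $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (ii) $\alpha_n+\beta_n+\gamma_n=1$ and $\beta_n,\gamma_n\ge a>0$;
- (iii) $e_n\in E^*$ and $\|e_n\|/\alpha_n\to0$;
- (iv) for a fixed $\sigma\in(0,1)$,
$$D(w_n+e_n-t_nL^*j_n,\ w_n+e_n)\le\sigma t_n\|j_n\|^q,$$
and either $\inf t_n>0$, or each $t_n$ is the largest of $1,\frac12,\frac14,\dots$ satisfying this inequality.

The second alternative in (iv) uses no operator norms. It is well defined by (2.1) and the continuity of $J^{-1}$. The first and last lines of (3.1) say that $w_n=(\mathcal W\xi)_n$ and $\omega_n=(\mathcal Y\xi)_n$.

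**Theorem 3.1.** *Let the inertial rule be stable.*

(a) *Suppose that the rule is dissipative on $E$. Let $T,S$ be Bregman relatively nonexpansive, let $\Omega\ne\emptyset$, and assume (i)–(iv). Then, for all initial values, $(x_n,y_n)$ converges strongly to $\Pi_\Omega(u,v)$.*

(b) *Suppose that the rule is not dissipative on $E_i$, where $i\in\{1,2\}$ and $\dim E_i=\infty$. Then there are a problem with $\Omega\ne\emptyset$ and continuous left Bregman strongly nonexpansive $T,S$, parameters satisfying (i)–(iv) with $e_n=0$, an anchor and initial values for which $(x_n,y_n)$ does not converge weakly.*

*In particular, if $E_1,E_2$ are infinite-dimensional, then (3.1) converges strongly for all admissible data if and only if the rule is dissipative on $E$.*

*Proof of (a).* The set $\Omega$ is closed and convex. Put
$$z=\Pi_\Omega(u,v),\qquad\zeta=Jz,\qquad\bar\xi=J(u,v),\qquad V=D(\cdot,\zeta).$$
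The constants $C$ and $C_\varepsilon$ below do not depend on $n$ and may change from line to line. The function $V$ is continuous, vanishes at $\zeta$ and grows like $\|\xi\|^q$. Hence, for every $\varepsilon>0$,
$$\|\xi\|^q\le C(1+V(\xi)),\qquad V(\xi)\le\varepsilon+C_\varepsilon\|\xi-\zeta\|^q.\tag{3.2}$$

**Step 1. The decrease in one iteration.** Let $I=N+M+1$, $\mu_n^0=w_n+e_n$ and $\mu_n^1=\mu_n^0-t_nL^*j_n$. Let $\mu_n^2,\dots,\mu_n^I=J(u_n,v_n)$ be the images under $J$ of the points obtained by applying the $N+M$ resolvents one at a time, each to its own component. Put
$$\mu_n^{I+1}=J(Tu_n,Sv_n),\qquad s_n=\frac{\beta_n\mu_n^I+\gamma_n\mu_n^{I+1}}{1-\alpha_n},\qquad b_n=V(\mu_n^0)-V(s_n).$$
Thus $\omega_n=\alpha_n\bar\xi+(1-\alpha_n)s_n$.

Since $Lz=0$, (2.2), (iv) and (2.1) give
$$V(\mu_n^0)-V(\mu_n^1)=t_n\|j_n\|^q-D(\mu_n^1,\mu_n^0)\ge(1-\sigma)t_n\|j_n\|^q\ge(1-\sigma)\Gamma(\mu_n^0,\mu_n^1).$$
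For $1\le i<I$, (2.2) and Lemma 2.3(a) give $V(\mu_n^i)-V(\mu_n^{i+1})\ge\Gamma(\mu_n^i,\mu_n^{i+1})$. Also $V(\mu_n^{I+1})\le V(\mu_n^I)$, so (2.3) gives $V(\mu_n^I)-V(s_n)\ge a\Gamma(\mu_n^I,\mu_n^{I+1})$. Adding these estimates, we obtain
$$t_n\|j_n\|^q+\sum_{i=0}^I\Gamma(\mu_n^i,\mu_n^{i+1})\le K_0b_n,\tag{3.3}$$
where $K_0$ depends only on $a$ and $\sigma$. In particular $b_n\ge0$.

Apply Lemma 2.2 to consecutive points of the chain. For $\varepsilon\le1$, induction gives $\|\mu_n^i\|\le2^i(\|\mu_n^0\|+C_\varepsilon b_n^{1/q})$. After renaming $\varepsilon$, we get
$$\sum_{i=0}^I\|\mu_n^{i+1}-\mu_n^i\|\le\varepsilon\|\mu_n^0\|+C_\varepsilon b_n^{1/q}\qquad\text{for every }\varepsilon>0.\tag{3.4}$$
The left side bounds $\|s_n-\mu_n^0\|$, and
$$\|\omega_n-w_n\|\le\|e_n\|+\alpha_n\|\bar\xi-\mu_n^0\|+\|s_n-\mu_n^0\|.$$
Together with (3.2), this proves:

**(P1)** For every $\varepsilon>0$, we have $\|\omega_n-w_n\|^q\le\varepsilon(1+V(w_n))+C_\varepsilon b_n$ for all large $n$.

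**Step 2. The anchor.** We prove the following, with $c=1/4$.

**(P2)** For all large $n$,
$$V(\omega_n)\le V(w_n)-c(\alpha_nV(w_n)+b_n)+\alpha_n\tau_n,$$
where $\tau_n\ge0$ is bounded, and $\tau_n\to0$ if $\{w_n\}$ is bounded.

By convexity, $V(\omega_n)\le(1-\alpha_n)V(s_n)+\alpha_nV(\bar\xi)$. By (2.2),
$$V(\omega_n)\le V(\alpha_n\zeta+(1-\alpha_n)s_n)+\alpha_n\langle\bar\xi-\zeta,J^{-1}\omega_n-z\rangle.$$
Therefore
$$V(\omega_n)\le(1-\alpha_n)V(s_n)+\alpha_n\varsigma_n,\qquad\varsigma_n=\min\{V(\bar\xi),\langle\bar\xi-\zeta,J^{-1}\omega_n-z\rangle\}.$$
By (2.2), (3.2) and (iii), there are numbers $0\le\varepsilon_n\to0$ with
$$V(\mu_n^0)\le V(w_n)+\langle e_n,J^{-1}\mu_n^0-z\rangle\le V(w_n)+\varepsilon_n\alpha_n(1+V(w_n)).$$
So the inequality in (P2) holds once $\alpha_n,\varepsilon_n\le1/2$, with the bounded sequence
$$\tau_n=\max\{0,\ \varepsilon_n+\varsigma_n-b_n/(4\alpha_n)\}.$$

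For the last assertion we use a variant of Maingé's subsequence argument [13]. Suppose that $\{w_n\}$ is bounded and that $\tau_n\ge\delta>0$ along a subsequence. All limits in the rest of this step are taken along it. We have $b_n\le4\alpha_n(\varepsilon_n+V(\bar\xi))\to0$. By (3.3) and (3.4),
$$t_n\|j_n\|^q\to0,\qquad\mu_n^i-\mu_n^0\to0\ \ (i\le I+1),\qquad\omega_n-\mu_n^0\to0.$$

We claim that $j_n\to0$. This is clear if $\inf t_n>0$. In the other case of (iv), suppose that $\|j_n\|$ is bounded away from $0$ along a further subsequence. There $t_n\to0$, so the step $2t_n$ was rejected. By (2.1),
$$\sigma\|j_n\|^q<\|L^*j_n\|\,\|J^{-1}(\mu_n^0-2t_nL^*j_n)-J^{-1}\mu_n^0\|\to0,$$
a contradiction.

Passing to a further subsequence, let $J^{-1}\mu_n^0\rightharpoonup(\bar x,\bar y)$. By uniform continuity of $J^{-1}$ on bounded sets, each $J^{-1}\mu_n^i$ and $J^{-1}\omega_n$ has the same weak limit. Moreover, $u_n-Tu_n\to0$ and $v_n-Sv_n\to0$. Now $j_n\to0$, Lemma 2.3(b) and Definition 2.1 give $(\bar x,\bar y)\in\Omega$. Hence
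$$\limsup\varsigma_n\le\langle\bar\xi-\zeta,(\bar x,\bar y)-z\rangle\le0,$$
which contradicts $\tau_n\ge\delta$. This proves (P2).

The rest of the proof uses only (i), the first and last lines of (3.1), (P1), and (P2) with some $c\in(0,1]$.

**Step 3. A storage function.** Call a sequence $(\eta_k)_{k\le n}$ an *$n$-history* if $\eta_k=\xi_k$ for $n-r\le k\le n$ and $\eta_k=\zeta$ for all sufficiently negative $k$. Define
$$H_n=\inf_{n\text{-histories }\eta}\ \sum_{k<n}\big[V((\mathcal Y\eta)_k)-V((\mathcal W\eta)_k)\big],\qquad\Lambda_n=\max_{0\le j\le r}\|\xi_{n-j}-\zeta\|^q.$$
We claim that, for every $\varepsilon>0$,
$$V(w_n)\le H_n\le\varepsilon+C_\varepsilon\Lambda_n,\qquad H_{n+1}\le H_n+V(\omega_n)-V(w_n).\tag{3.5}$$

For the upper bound, take the history with $\eta_k=\zeta$ for $k<n-r$. At most $r+1$ terms of the sum are nonzero, and $\|(\mathcal Y\eta)_k-\zeta\|^q\le C\Lambda_n$ for each of them. Now apply (3.2).

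For the last inequality, append $\xi_{n+1}$ to an $n$-history. This gives an $(n+1)$-history and adds the single term $V(\omega_n)-V(w_n)$ to the sum.

For the lower bound, take any $n$-history and extend it by solving $(\mathcal Y\eta)_k=\zeta$ successively for $\eta_{k+1}$, $k\ge n$. Since $\chi_1$ has no zero in the closed unit disc, $\eta_k\to\zeta$ as $k\to\infty$. For $m>n$, let $\eta^m$ be obtained by replacing $\eta_k$ with $\zeta$ for all $k>m$. Apply (2.6) to $\eta^m$ and discard nonnegative terms on the left:
$$\sum_{k<n}V((\mathcal W\eta)_k)+V(w_n)\le\sum_{k<n}V((\mathcal Y\eta)_k)+\sum_{k=m}^{m+r}V((\mathcal Y\eta^m)_k).$$
The last sum tends to $0$ as $m\to\infty$. This proves (3.5).

**Step 4. A Lyapunov sequence.** We have $d_{n+1}=\sum_j\delta_jd_{n+1-j}+\lambda(\omega_n-w_n)$, and $\chi_0$ has no zero in the closed unit disc. Each $\xi_{n-j}-w_n$, $0\le j\le r$, is a fixed linear combination of $d_n,\dots,d_{n-r+1}$. Hence there is $\rho\in(0,1)$ such that, by Hölder's inequality,
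$$\max_{0\le j\le r}\|\xi_{n-j}-w_n\|^q\le C\Big(\rho^n+\sum_{k=0}^{n-1}\rho^{n-1-k}\|\omega_k-w_k\|^q\Big).\tag{3.6}$$
Put
$$\bar b_n=\sum_{k=0}^{n-1}\rho^{n-1-k}b_k,\qquad W_n=H_n+c\bar b_n,\qquad Z_n=c(V(w_n)+\bar b_n),\qquad W_n^*=1+\max_{k\le n}W_k.$$
Then $0\le Z_n\le W_n$ and $\bar b_{n+1}=\rho\bar b_n+b_n$. For large $n$ we have $\alpha_n\le1-\rho$, so (3.5) and (P2) yield
$$W_{n+1}\le W_n-\alpha_n(Z_n-\tau_n).\tag{3.7}$$

Next we bound $W_n$ in terms of $Z_n$. Note that $1+V(w_k)\le W_n^*$ for $k\le n$. Inserting (P1) into (3.6) shows that, for every $\varepsilon>0$ and all large $n$,
$$\max_{0\le j\le r}\|\xi_{n-j}-w_n\|^q\le\varepsilon W_n^*+C_\varepsilon\bar b_n.$$
Lemma 2.2 and (2.1) give $\|w_n-\zeta\|^q\le\varepsilon+C_\varepsilon V(w_n)$. Thus $\Lambda_n\le\varepsilon W_n^*+C_\varepsilon Z_n$ for every $\varepsilon>0$ and all large $n$.

Now use the upper bound in (3.5) with $\varepsilon/2$. Then apply the last estimate with its $\varepsilon$ small compared with the resulting constant. We obtain, for every $\varepsilon>0$,
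$$\Lambda_n+W_n\le\varepsilon W_n^*+C_\varepsilon Z_n\qquad\text{for all large }n.\tag{3.8}$$

**Step 5. Boundedness and convergence.** Let $\bar\tau=\sup\tau_n$ and take $\varepsilon=1/2$ in (3.8). If $n$ is large and $W_{n+1}>W_n$, then (3.7) gives $Z_n\le\bar\tau$ and
$$W_{n+1}\le W_n+\bar\tau\le\tfrac12W_n^*+(C_{1/2}+1)\bar\tau.$$
Hence $W_{n+1}^*\le\max\{W_n^*,\ \frac12W_n^*+C\}$ for all large $n$, and $\{W_n^*\}$ is bounded. By (3.5) and (3.2), $\{w_n\}$ is bounded. Therefore $\tau_n\to0$.

Fix $\varepsilon>0$. Now (3.8) gives $\Lambda_n+W_n\le\varepsilon+C_\varepsilon Z_n$ for large $n$, and we may take $C_\varepsilon\ge1$. By (3.7),
$$(W_{n+1}-\varepsilon)_+\le(1-\alpha_n/C_\varepsilon)(W_n-\varepsilon)_++\alpha_n\tau_n.$$
Lemma 2.4 gives $\limsup W_n\le\varepsilon$. Thus $W_n\to0$. It follows that $Z_n\to0$, and then $\Lambda_n\to0$ by (3.8). So $\xi_n\to\zeta$, that is, $(x_n,y_n)\to z$. □

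*Proof of (b).* By symmetry take $i=1$. We work in $E_1$ and $E_1^*$.

**Step 1. A periodic orbit on which every step decreases a Bregman distance.** By Lemma 2.7, some finitely supported $\eta$ violates the inequality in part (b) of that lemma. Repeat it with a large prime period $m>r+1$. Then the numbers
$$g_n=f^*((\mathcal W\eta)_n)-f^*((\mathcal Y\eta)_n)$$
have positive mean $\bar g$.

The coefficient vector of $\mathcal W$ on $\mathbb Z/m\mathbb Z$ has both a zero and a nonzero entry. As $m$ is prime, this vector is invariant under no nontrivial shift. So for $i\not\equiv j\pmod m$, the equation $(\mathcal W\eta)_i=(\mathcal W\eta)_j$ defines a proper closed subspace of the $m$-periodic sequences. After a small perturbation of $\eta$, we may therefore assume that the $m$ values of $\mathcal W\eta$ are distinct.

Since $\dim E_1=\infty$, there is $e\in E_1\setminus\{0\}$ annihilated by all $\eta_n$. Choose $e^*$ with $\langle e^*,e\rangle=1$. The symbol $(1-s)\chi_0(s)/(\lambda s)$ of $\mathcal Y-\mathcal W$ vanishes on the unit circle only at $s=1$. Hence there is a real $m$-periodic sequence $(c_n)$ with $((\mathcal Y-\mathcal W)c)_n=\bar g-g_n$. For $R>0$ put
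$$\bar\eta_n=\eta_n+\frac{c_n}Re^*,\quad\bar w=\mathcal W\bar\eta,\quad\bar\omega=\mathcal Y\bar\eta,\quad z=Re,\quad\zeta=Jz,\quad V=D(\cdot,\zeta).$$
As $R\to\infty$,
$$V(\bar w_n)-V(\bar\omega_n)=f^*(\bar w_n)-f^*(\bar\omega_n)+\bar g-g_n\longrightarrow\bar g>0.$$
Fix $R$ so large that $\bar w_0,\dots,\bar w_{m-1}$ are distinct and $V(\bar\omega_n)<V(\bar w_n)$ for all $n$.

**Step 2. The mapping.** By continuity, there are $\kappa,b\in(0,1)$ and $\varrho>0$ such that the closed balls $B_i=B(\bar w_i,2\varrho)$, $0\le i<m$, are disjoint and
$$V\Big(\frac{\bar\omega_i-b\xi}{1-b}\Big)\le\kappa V(\xi)\qquad(\xi\in B_i).$$
Let $\psi_i:E_1^*\to[0,1]$ be continuous, equal to $1$ on $B(\bar w_i,\varrho)$ and equal to $0$ outside $B_i$. Define
$$U\xi=\zeta+\sum_{i=0}^{m-1}\psi_i(\xi)\Big(\frac{\bar\omega_i-b\xi}{1-b}-\zeta\Big),\qquad T=J^{-1}UJ.$$
Then $T$ is continuous, and convexity of $V$ gives $\Delta_p(Tx,z)\le\kappa\Delta_p(x,z)$ for all $x$.

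If $\{x_n\}$ is bounded and $\Delta_p(x_n,z)-\Delta_p(Tx_n,z)\to0$, it follows that $x_n\to z$ and $Tx_n\to z$. This applies in particular when $\{x_n\}$ is bounded and $x_n-Tx_n\to0$. So $\widehat F(T)=F(T)=\{z\}$, and $T$ is left Bregman strongly nonexpansive.

**Step 3. Divergence.** Take $C=E_1$, $Q=E_2$, $A=0$, $B=0$, zero equilibrium triples and $S$ the identity. Take $(u,v)=(z,0)$, $t_n=1$, $e_n=0$ and
$$\alpha_n=\frac\alpha{n+1},\qquad\beta_n=(1-\alpha_n)b,\qquad\gamma_n=(1-\alpha_n)(1-b),$$
where $0<\alpha<1/2$ and $\alpha\|h\|_{\ell^1}\max_i\|\zeta-\bar\omega_i\|<\varrho$. Start from $\xi_k=(\bar\eta_k,0)$ for $-r\le k\le0$. The second components remain zero, and we omit them.

Whenever $\|w_n-\bar w_n\|\le\varrho$, we have $\omega_n=\alpha_n\zeta+(1-\alpha_n)\bar\omega_n$. By linearity,
$$w_n-\bar w_n=\sum_{k=0}^{n-1}h_{n-k}(\omega_k-\bar\omega_k).$$
Induction gives $\|w_n-\bar w_n\|<\varrho$ for every $n$. Hence $\|w_{n+1}-w_n\|\ge2\varrho$, so neither $\{\xi_n\}$ nor $\{x_n\}$ converges in norm.

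By stability, $\{\xi_n\}$ is bounded, and it lies in the span of $\zeta,\bar\eta_0,\dots,\bar\eta_{m-1}$. Thus $\{x_n\}$ is relatively norm compact. Consequently it does not converge weakly either. □

**Corollary 3.2.** *Under the assumptions of Theorem 1.1, the sequence (1.1) converges strongly to $\Pi_\Omega(u,v)$. This remains true if $u_n,v_n$ are computed from $J^{-1}(\xi_n+\theta_n(\xi_n-\xi_{n-1}))$ in place of $(x_n,y_n)$, where $\xi_n=J(x_n,y_n)$ and $|\theta_n|\,\|\xi_n-\xi_{n-1}\|=o(\alpha_n)$.*

*Proof.* Take $\lambda=1$ and all $\theta_j=\delta_j=0$, and absorb the inertial term into $e_n$. This rule is stable, and it is dissipative because $h(s)=s$. By $q$-uniform smoothness, the left side in (iv) is at most $q^{-1}t_n^q(C_q\|A\|^q+D_q\|B\|^q)\|j_n\|^q$. So (1.2) implies (iv). □

The *one-step rule* has $r=1$, $\theta_1=\delta_1=\theta\in[0,1)$ and $\lambda\in(0,1]$. It reads
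$$w_n=\xi_n+\theta(\xi_n-\xi_{n-1}),\qquad\xi_{n+1}=(1-\lambda)w_n+\lambda\omega_n.\tag{3.9}$$
Here $\chi_0(s)=1-\theta s$ and $\chi_1(s)=1-(1-\lambda)(1+\theta)s+(1-\lambda)\theta s^2$. The reciprocal roots of $\chi_1$ are either nonreal with squared modulus $(1-\lambda)\theta$, or lie in $[0,1)$. So the rule is stable. Put
$$\lambda^-(\theta)=\Big(\frac{1-\theta}{1+\theta}\Big)^2,\qquad\lambda^+(\theta)=\frac{(1-\theta)^2}{1-\theta+2\theta^2}.$$

**Corollary 3.3.** *There is a number $\lambda_E(\theta)\in[\lambda^-(\theta),\lambda^+(\theta)]$, depending also on $p$, such that (3.9) is dissipative on $E$ exactly when $\lambda\le\lambda_E(\theta)$. Thus Theorem 3.1(a) applies for $\lambda\le\lambda_E(\theta)$. If $E_1,E_2$ are infinite-dimensional, convergence fails for some admissible data whenever $\lambda>\lambda_E(\theta)$.*

*Proof.* For finitely supported $\eta$, put $w_n=\eta_n+\theta(\eta_n-\eta_{n-1})$ and
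$$\mathcal G(\nu)=\sum_n\big[f^*(w_n+\nu(\eta_{n+1}-w_n))-f^*(w_n)\big].$$
By Lemma 2.7, dissipativity means that $\mathcal G(1/\lambda)\ge0$ for all such $\eta$. Each $\mathcal G$ is convex and continuous, with $\mathcal G(0)=0$. So the dissipative values of $\lambda$, if there are any, form an interval $(0,\lambda_E(\theta)]$.

*Lower bound.* The case $\theta=0$ is trivial. Let $\theta>0$ and $\lambda=\lambda^-(\theta)$. Put $\omega=\mathcal Y\eta$ and $\hat\eta_n=\eta_n+\frac{2\theta}{1-\theta}(\eta_n-\eta_{n-1})$. Direct substitution gives
$$\hat\eta_{n+1}=\tfrac{1-\theta}{1+\theta}\omega_n+\tfrac{2\theta}{1+\theta}\hat\eta_n,\qquad\eta_{n+1}=\tfrac{1-\theta}{1+\theta}\hat\eta_{n+1}+\tfrac{2\theta}{1+\theta}\eta_n,\qquad w_n=\tfrac{1+\theta}2\eta_n+\tfrac{1-\theta}2\hat\eta_n.$$
By convexity, the first two identities give $\sum f^*(\eta_n)\le\sum f^*(\hat\eta_n)\le\sum f^*(\omega_n)$. The third identity and (2.3) then give
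$$\mathcal G(1/\lambda^-(\theta))\ge\tfrac{1-\theta}2\sum_n\Gamma(\eta_n,\hat\eta_n)\ge0.\tag{3.10}$$

*Upper bound.* Apply Lemma 2.7(d) to $(1+\varepsilon\omega_n)e^*$, where $\omega$ is real and periodic and $e^*\neq0$. The terms of orders $0$ and $1$ in $\varepsilon$ cancel, and those of order $2$ give $\sum(h*\omega)_n^2\le\sum\omega_n^2$. Thus $|h(s)|\le1$ at all roots of unity, and hence on the unit circle.

With $X=(1-s)(1-\theta s)$ we have $h=\lambda(1-X)/(\lambda+(1-\lambda)X)$. So, for $|s|=1$ and $s\neq1$, the inequality $|h(s)|\le1$ is equivalent to
$$2-\frac1\lambda\le2\operatorname{Re}\frac1X=\frac1{1-\theta}\Big(1-2\theta\operatorname{Re}\frac1{1-\theta s}\Big).$$
The infimum of the right side is $(1-3\theta)/(1-\theta)^2$. Therefore
$$\max_{|s|=1}|h(s)|\le1\iff\lambda\le\lambda^+(\theta).\tag{3.11}$$
This completes the proof. □

Since $\lambda^+(\theta)<1$ for $\theta>0$, relaxation cannot be omitted uniformly over all data in infinite dimensions. In $L^p$ it can be omitted if the inertia is allowed to depend on the constants of the scheme.

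**Corollary 3.4.** *Let $E_1,E_2$ be $L^p$-spaces, $1<p<\infty$. There is $\theta_0=\theta_0(p,N,M,a,\sigma)>0$ with the following property. If $T,S$ are Bregman relatively nonexpansive, $\Omega\neq\emptyset$ and (i)–(iv) hold, then (3.1) with the one-step rule, $\lambda=1$ and $0\le\theta\le\theta_0$ converges strongly to $\Pi_\Omega(u,v)$.*

*Proof.* Steps 1 and 2 of the proof of Theorem 3.1(a) do not use the rule, so their conclusions hold. By (3.3) and Lemma 2.5(a), (c), we have $D(\mu_n^0,s_n)\le Cb_n$, with $C$ depending only on $p,N,M,a,\sigma$. By Lemma 2.5(b), (3.2) and $V(s_n)\le V(\mu_n^0)$, both $D(w_n,\mu_n^0)$ and $D(s_n,\omega_n)$ are $O(\alpha_n^{\bar q})(1+V(w_n))$. Since $\bar q>1$, it follows that
$$D(w_n,\omega_n)\le K_1b_n+o(\alpha_n)(1+V(w_n)),\qquad K_1=K_1(p,N,M,a,\sigma).$$

Choose $\kappa\in(0,1]$ with $(1+K)K_1\kappa\le1/8$, and put $\omega_n'=\omega_n+\kappa(\omega_n-w_n)$. Two applications of (2.2) give
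$$V(\omega_n')-V(w_n)=(1+\kappa)(V(\omega_n)-V(w_n))+\kappa D(w_n,\omega_n)+D(\omega_n',\omega_n).$$
By Lemma 2.5(c), the last term is at most $K\kappa D(w_n,\omega_n)$. Hence $\omega_n'$ satisfies (P2) with $c=1/8$ and with $2\tau_n+o(1)$ in place of $\tau_n$. It clearly satisfies (P1).

Finally, $\xi_{n+1}=w_n+(1+\kappa)^{-1}(\omega_n'-w_n)$. This is the rule (3.9) with relaxation $(1+\kappa)^{-1}$. Define $\theta_0$ by $\lambda^-(\theta_0)=(1+\kappa)^{-1}$. For $\theta\le\theta_0$ the rule is dissipative by Corollary 3.3, so Steps 3–5 apply with $\omega_n'$ in place of $\omega_n$. □

## 4. Examples

We now examine the criterion in the classical spaces.

**Example 4.1 (Hilbert spaces).** Let $E_1,E_2$ be Hilbert spaces and $p=2$. By Parseval's identity, a stable rule is dissipative if and only if $|h(s)|\le1$ on the unit circle. By (3.11), $\lambda_E(\theta)=\lambda^+(\theta)$. Thus (3.1) converges strongly throughout the region of [14], including its boundary. In infinite dimensions this region cannot be enlarged.

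**Example 4.2 (Lebesgue spaces).** Let $E_1,E_2$ be $L^p$-spaces. By integration, the inequality in Lemma 2.7(b) is equivalent to its scalar version. So a stable rule is dissipative exactly when $h$ is a Fourier multiplier of norm $1$ on $\ell^p(\mathbb Z)$. Write $\lambda_p(\theta)$ for the threshold in Corollary 3.3. We have no closed formula for it when $p\ne2$, but we prove:

(a) $\lambda_p(\theta)=1-\theta+O(\theta^{\bar q})$ as $\theta\to0$, for fixed $p$;

(b) $\lambda^-(\theta)<\lambda_p(\theta)<\lambda^+(\theta)$ for $0<\theta<1$ and $p\ne2$;

(c) $\lambda_p(\theta)\to\lambda^-(\theta)$ as $p\to\infty$, for fixed $\theta\in(0,1)$.

For comparison, $\lambda^+(\theta)=1-\theta+O(\theta^2)$ and $\lambda^-(\theta)=1-4\theta+O(\theta^2)$. For $\theta=1/3$, the threshold equals $1/2$ when $p=2$, lies strictly between $1/4$ and $1/2$ otherwise, and tends to $1/4$ as $p\to\infty$.

*Proof of (a).* We use the notation of the proof of Corollary 3.3, and put $\mathcal E=\sum D(\eta_{n-1},\eta_n)$. Telescoping gives
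$$\sum_n\langle\eta_n-\eta_{n-k},J^{-1}\eta_n\rangle=\sum_nD(\eta_{n-k},\eta_n).$$
Expand the two terms of $\mathcal G$ about $\eta_{n+1}$ and $\eta_n$, respectively. We obtain
$$\begin{aligned}\mathcal G(\nu)={}&(\nu-1)\Big[(1+\theta)\mathcal E-\theta\sum D(\eta_{n-1},\eta_{n+1})\Big]-\theta\mathcal E\\&+\sum D\big(\eta_{n+1}+(\nu-1)(\eta_{n+1}-w_n),\,\eta_{n+1}\big)-\sum D(w_n,\eta_n).\end{aligned}\tag{4.1}$$
For $\nu\ge1$, Lemma 2.5 gives
$$\mathcal G(\nu)\ge\big[(\nu-1)(1-2K\theta)-\theta-K\theta^{\bar q}\big]\mathcal E.$$
Hence $\lambda_p(\theta)\ge1-\theta-O(\theta^{\bar q})$. The bound $\lambda_p\le\lambda^+$ completes the proof.

*Proof of (b).* Let $\nu_0=1/\lambda^-(\theta)>1$. By (3.10) and Lemma 2.5(a), (c), we have $\mathcal G(\nu_0)\ge c_1\mathcal E$. By (4.1) and the same lemma, $\mathcal G(\nu_0+1)\le c_2\mathcal E$. The constants $c_1,c_2>0$ depend only on $p$ and $\theta$. By convexity,
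$$\mathcal G(\nu_0-\varepsilon)\ge(1+\varepsilon)\mathcal G(\nu_0)-\varepsilon\mathcal G(\nu_0+1)\ge0$$
for $0<\varepsilon\le c_1/c_2$ and all $\eta$. Thus $\lambda_p(\theta)>\lambda^-(\theta)$.

The other inequality has the same source as the $L^p$ instability of dispersive difference schemes [4]. Let $\lambda=\lambda^+(\theta)$, and put $\bar k=\sum kh_k$ and $m_i=\sum h_k(k-\bar k)^i$. A Taylor expansion gives
$$\frac1{h(e^x)}=1+\frac1\lambda\Big[-(1-\theta)x+(1-\theta+2\theta^2)\frac{x^2}2-(1-\theta-6\theta^3)\frac{x^3}6\Big]+O(x^4).$$
The same function equals $e^{-\bar kx}(1-m_2x^2/2-m_3x^3/6+O(x^4))$. Comparing coefficients, we find
$$\bar k=\frac{1-\theta}\lambda>1,\qquad m_2=0,\qquad m_3=\frac{1-\theta-6\theta^3}\lambda-\bar k^3<0.$$

Let $\psi$ be smooth, positive and $1$-periodic, and put $\omega_n=\psi(n/m)$. With $s=(n-\bar k)/m$, Taylor's formula gives
$$(h*\omega)_n=\psi(s)-\frac{m_3}{6m^3}\psi'''(s)+O(m^{-4}).$$
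Equally spaced Riemann sums of smooth periodic functions have error $O(m^{-4})$. Integrating by parts twice, we get
$$\frac1m\sum_{n=0}^{m-1}\big[(h*\omega)_n^q-\omega_n^q\big]=-\frac{q(q-1)(q-2)m_3}{12m^3}\int_0^1\psi^{q-3}(\psi')^3+O(m^{-4}).$$
The integral is nonzero for $\psi(s)=1+\varepsilon(\sin2\pi s+\sin4\pi s)$ with small $\varepsilon>0$. It changes sign when $\psi(s)$ is replaced by $\psi(-s)$. So for $q\neq2$, one of these two choices violates Lemma 2.7(d) when $m$ is large. Hence $\lambda_p(\theta)<\lambda^+(\theta)$.

*Proof of (c).* Let $\lambda^-(\theta)<\lambda<1$. The reciprocal roots of $\chi_1$ are then $\varrho e^{\pm i\vartheta}$ with $\varrho>0$ and $0<\vartheta<\pi$. Since $h=\frac\lambda{1-\lambda}(1/\chi_1-1)$,
$$h_k=\frac\lambda{1-\lambda}\,\varrho^k\,\frac{\sin((k+1)\vartheta)}{\sin\vartheta}\qquad(k\ge1).$$
Some $h_k$ is negative, while $\sum h_k=1$. Thus $\|h\|_{\ell^1}>1$, and so $\|h\|_{\ell^q}>1$ for $q$ close to $1$. Testing on a unit impulse shows that convolution with $h$ is not a contraction on $\ell^q(\mathbb Z)$. Therefore $\lambda_p(\theta)<\lambda$ for all large $p$. □
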